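# On the Integrality Gap of the Metric Two-level Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case quality of the LP-bound from the multi-commodity formulation of the two-level uncapacitated facility location (TUFL) problem, when total cost is minimized and transportation costs come from a metric. Let γ = 2.120… be the root of γ = 2 + e^{−γ}. If the fixed costs are uniform on each level, we show that the integrality gap is exactly γ.

For arbitrary nonnegative fixed costs, the gap lies between γ and 2.64. In that case γ is still the smallest factor that can be guaranteed jointly on the transportation costs and the major fixed costs, if a larger constant factor is allowed on the minor fixed costs.

Aardal, Labbé, Leung and Queyranne (1994) showed that the nontrivial facets of the one-level problem lift to facets of TUFL. We prove that adding all these facets, for both levels, reduces the metric gap to exactly 2, for uniform as well as arbitrary nonnegative fixed costs.

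*Subject classification:* Facility Location: Discrete; Integer Programming: Relaxations, Cutting planes/Facets.

---

In the two-level uncapacitated facility location (TUFL) problem, every client is supplied from an open major facility by way of an open minor facility. Aardal, Labbé, Leung and Queyranne (1994) analyzed a multi-commodity formulation MC of this problem, and strengthened it with facets lifted from the one-level problem (UFL). They expected its LP-bound to be good, since the largest gap they could construct for their profit objective was 9 percent. We determine how good the bound can be guaranteed to be, with and without the lifted facets, for the usual metric cost objective.

Shmoys, Tardos and Aardal (1997) gave the first constant upper bound on the metric gap of MC, and Aardal, Chudak and Shmoys (1999) improved it to 3. The one-level gap is 1.463…, by the examples of Guha and Khuller (1999) and a recent matching upper bound (see Hajiaghayi, Mahdian and Mirrokni, 2026). We know of no larger unconditional lower bound for two levels in the literature, although Krishnaswamy and Sviridenko (2012) proved hardness of approximation below 1.539. Zhang (2006) gave a 1.77-approximation algorithm, and Byrka, Li and Rybicki (2013) obtained 1.79 by rounding a larger formulation. Our results show that neither ratio can be certified by MC, even after all lifted facets are added.

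In Section 1 we introduce the notation and state the results. Section 2 gives the lower bound, using a product of the Guha–Khuller instances with a set system that Zosin and Khuller (2002) designed for directed Steiner trees. In Section 3 we describe a greedy pairing of minor and major facilities. Section 4 contains the upper bounds for MC. The clustering and randomized opening there follow Shmoys et al. (1997) and Chudak and Shmoys (2003), and the division into near and far routes follows Byrka and Aardal (2010). Attaching a facility to a nearby one on another level is familiar from the path reduction of Ageev, Ye and Zhang (2004). In Section 5 we measure the strength of the lifted facets, in the spirit of Goemans (1995).

## 1 The Multi-commodity Formulation with Metric Costs

Let $M$, $J$ and $K$ be the sets of clients, minor facilities and major facilities, and let $m=|M|$. They lie in a metric space with distance $d$, and may share locations. The fixed costs $f_j$ and $g_k$ are nonnegative. We call them *uniform* if all $f_j$ are equal and all $g_k$ are equal. Serving client $i$ through $j$ and $k$ costs $c_{ijk}=d(i,j)+d(j,k)$.

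The LP-relaxation of MC is

$$\min\ \sum_{i,j,k}c_{ijk}x_{ijk}+\sum_j f_jy_j+\sum_k g_kz_k$$

subject to

$$\sum_{j,k}x_{ijk}=1\quad\text{for all } i, \tag{1}$$

$$v_{ij}:=\sum_k x_{ijk}\le y_j\quad\text{for all } i,j, \tag{2}$$

$$u_{ik}:=\sum_j x_{ijk}\le z_k\quad\text{for all } i,k, \tag{3}$$

with all variables in $[0,1]$. Let $\bar X_{\rm MC}$ be its feasible set, LP its optimal value, and OPT the integer optimum. For a given point of $\bar X_{\rm MC}$ we write

$$F=\sum_j f_jy_j,\qquad G=\sum_k g_kz_k,\qquad Y=\sum_j y_j,\qquad Z=\sum_k z_k,$$

$$C_1=\sum_{i,j,k}d(i,j)x_{ijk},\qquad C_2=\sum_{i,j,k}d(j,k)x_{ijk},\qquad C=C_1+C_2 .$$

Let $P_J$ and $P_K$ be the convex hulls of the 0-1 solutions of UFL with client set $M$ and facility set $J$ or $K$, respectively. Adding all facets given by Theorem 5 of Aardal et al. (1994), for both levels, amounts to requiring

$$(v,y)\in P_J\quad\text{and}\quad (u,z)\in P_K. \tag{4}$$

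Let $\mathrm{LP}^+$ be the resulting bound. The *gap* of a bound on a class of instances is the supremum of OPT divided by that bound. Throughout, $\gamma=2.12002\ldots$ is the root of $\gamma=2+e^{-\gamma}$.

**Theorem 1** *Consider metric instances of TUFL.*

(a) *For uniform fixed costs, the gap of* LP *is exactly $\gamma$.*

(b) *For arbitrary fixed costs, every point of $\bar X_{\rm MC}$ satisfies $\mathrm{OPT}\le 151F+\gamma(G+C)$. The factor $\gamma$ cannot be reduced, whatever constant replaces 151.*

(c) *For arbitrary fixed costs, the gap of* LP *is at least $\gamma$ and at most 2.64.*

**Theorem 2** *On metric instances, the gap of $\mathrm{LP}^+$ is exactly 2, both for arbitrary and for uniform fixed costs.*

We use two known results on UFL. The second is needed only for the constant 2.64.

**Proposition 3** *Suppose a metric instance of UFL has a fractional solution with fixed cost $F_0$ and transportation cost $C_0$. Then its integer optimum is at most*

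(a) $F_0+2C_0$ (Jain et al., 2003), *and*

(b) $\lambda F_0+(1+2e^{-\lambda})C_0$ *for every* $\lambda\ge1$ (Hajiaghayi et al., 2026, Theorems 2.1 and 4.1).

For a fixed client $i$ and a pair $e=(j,k)$, write $a_e=d(i,j)$, $b_e=d(j,k)$ and $h_e=a_e+b_e$. If $k$ is open, the client can reach it through any open minor facility $j'$. The triangle inequality gives

$$c_{ij'k}\le h_e+2\min\{d(i,j'),\,d(j',k)\}. \tag{5}$$

Thus the detour can be made at either end of the route. Averaging the two choices is the source of the constant 2 in both theorems.

## 2 Instances with a Large Gap

Choose positive integers $n\le N$ and $\ell<L$, with $L$ divisible by $\ell+1$. A *group* is an element $\kappa$ of $\{1,\dots,N\}$, and a *type* is a set $\tau$ of $n$ groups. Below, $A$ and $B$ are subsets of $\{1,\dots,L\}$ with $|A|=\ell$ and $|B|=\ell+1$.

- The clients are the pairs $(\tau,s)$ with $1\le s\le L$.
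- The minor facilities are the triples $(\tau,\kappa,B)$ with $\kappa\in\tau$. Each has fixed cost 2.
- The major facilities are the pairs $(\kappa,A)$. Each has fixed cost $g$.

Join $(\tau,\kappa,B)$ by an edge of length 1 to each client $(\tau,s)$ with $s\in B$, and to each major facility $(\kappa,A)$ with $A\subset B$. Let $d$ be the shortest-path distance, truncated at 6.

Put $\xi=1/\bigl(n\binom{L-1}{\ell}\bigr)$, and set every $y_j$ and $z_k$ equal to $\xi$. For each $\kappa\in\tau$ and each $A$ not containing $s$, assign a fraction $\xi$ of client $(\tau,s)$ to the facilities $(\tau,\kappa,A\cup\{s\})$ and $(\kappa,A)$. The pairs used by one client share no facility, so this point lies in $\bar X_{\rm MC}$. Counting gives

$$C=2m,\qquad F=\frac{2m}{\ell+1},\qquad G=g\,\frac Nn\,\frac{L}{L-\ell}. \tag{6}$$

The point also satisfies $(v,y)\in P_J$. Indeed, for each type $\tau$, choose uniformly a group $\kappa\in\tau$ and a partition of $\{1,\dots,L\}$ into blocks of size $\ell+1$. Open the corresponding minor facilities and assign each client to its block. The mean of this random UFL solution is $(v,y)$.

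**Proposition 4** *Consider an integer solution with $Q$ open major facilities. Let $\varphi$ be the fraction of types none of whose groups has an open major facility. The solution costs at least*

$$4m+2m\varphi+gQ-2mQ\ell/L .$$

**Proof.** The graph is bipartite, with the minor facilities on one side. Hence a client pays either 2 or at least 4.

For each open minor facility $(\tau,\kappa,B)$ that has an open major neighbor, fix one such neighbor $(\kappa,A)$. If client $(\tau,s)$ pays 2 through this minor facility, then either $s\in A$ or $s$ is the unique element of $B\setminus A$. In total, at most $mQ\ell/L$ clients are of the first kind. At most one client per open minor facility is of the second kind, and its saving of 2 is cancelled by the fixed cost of that facility.

It remains to show that a client of type $\tau$ is at distance 6 from every major facility in a group $\kappa\notin\tau$. Label clients by their types and major facilities by their groups. Passing through a minor facility takes two edges and changes the label by at most one step in the incidence graph of types and groups. In that bipartite graph, $\tau$ and $\kappa$ are at least three steps apart. ∎

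**Proof of the lower bounds in Theorem 1.** Take $N=n^2$, $\ell=n$, $L=n^2(n+1)$ and $g=2e^{-\gamma}m/n$, and let $n\to\infty$. By (6), $F/C\to0$ and $G/C\to e^{-\gamma}$.

Consider an integer solution and put $\theta=Q/n$. If $\theta>3e^\gamma$, its major facilities alone cost more than $3C$. Otherwise, for large $n$,

$$\varphi\ge\binom{N-Q}{n}\Big/\binom Nn\ge\Bigl(1-\frac{\theta}{n-1}\Bigr)^n=e^{-\theta}-o(1),$$

uniformly in $\theta$. By Proposition 4, its cost divided by $C$ is at least $2+e^{-\theta}+e^{-\gamma}\theta-o(1)$. The main term is smallest at $\theta=\gamma$, where it equals $\gamma(1+e^{-\gamma})<3$. Consequently

$$\mathrm{OPT}\ge(\gamma-o(1))(G+C)\quad\text{and}\quad F=o(C).$$

The fixed costs are uniform, so this proves the lower bound in all three parts. ∎

Since $(v,y)\in P_J$, the lower bound $\gamma$ survives the addition of all facets lifted from the minor level.

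## 3 Pairing Minor and Major Facilities

**Proposition 5** *Let $(x,y,z)\in\bar X_{\rm MC}$ and $\mu>0$. There are numbers $t_{jk}\ge0$ with $\sum_k t_{jk}\le\mu y_j$ and $\sum_j t_{jk}\le z_k$ such that every pair $(j,k)$ satisfies at least one of the following.*

(a) *$\sum_{k'}t_{jk'}=\mu y_j$, and $d(j,k')\le d(j,k)$ whenever $t_{jk'}>0$.*

(b) *$\sum_{j'}t_{j'k}=z_k$, and $d(j',k)\le d(j,k)$ whenever $t_{j'k}>0$.*

**Proof.** Start from $t=0$ and scan the pairs in order of nondecreasing distance. Make each $t_{jk}$ as large as the two capacities permit. After $(j,k)$ is scanned, one of these capacities has been exhausted by pairs of length at most $d(j,k)$. ∎

We call a pair *minor-led* if it satisfies (a), and *major-led* otherwise.

## 4 Rounding the LP-relaxation

### 4.1 The Procedure

The input is a point of $\bar X_{\rm MC}$, a number $\lambda\ge1.9$, and numbers $t_{jk}\ge0$ with $\sum_j t_{jk}\le z_k$. Put $\varepsilon=e^{-\lambda}$, so that $\varepsilon<0.15$.

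The *routes* of client $i$ are the pairs $e=(j,k)$ with positive mass $x_e=x_{ijk}$. Sort them by $h_e$. The first routes, of total mass $2/3$, are *near*, and the others are *far*. Here and below, a route may be split into two copies that share its mass. Let $r_i$ be the largest length of a near route.

1. Scan the clients in order of nondecreasing $r_i$. A client becomes a *center* if its near routes share no facility with the near routes of an earlier center.
2. Each center selects one near route $e$ with probability $\frac32x_e$. It opens the minor facility of $e$ and sends a *request* to the major facility of $e$. Let $q_k\le\frac32z_k$ be the probability that $k$ receives such a request.
3. Each $k$ receives in addition a Poisson number of requests with mean $\lambda z_k-q_k$. Every request at $k$, including one from Step 2, opens $k$ and selects at most one minor facility, choosing $j$ with probability $t_{jk}/z_k$. That facility is opened, and we say that the pair $(j,k)$ is *created*.
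4. Each minor facility $j$ is opened with probability $1-e^{-0.9y_j}$.

All random choices are independent. Facility $k$ receives $\lambda z_k$ requests on average. Step 2 opens minor facility $j$ with probability at most $\frac32y_j$, and the number of centers is $\sum_k q_k\le\frac32Z$. With $\bar f=\max_j f_j$, the expected fixed cost is therefore at most

$$\lambda G+\lambda\sum_{j,k}f_jt_{jk}+\tfrac32\min\{F,\bar fZ\}+0.9F. \tag{7}$$

Every client $i$ shares a near facility with a center $i'$, possibly itself, that has $r_{i'}\le r_i$. Hence $d(i,i')\le2r_i$, and **client $i$ can always be served at cost at most $3r_i$**, using the route selected by $i'$.

For a set $E$ of pairs, let $p_k$ be the probability that a request at $k$ creates a pair in $E$. The Poisson requests create no such pair with probability $\exp(-\sum_k(\lambda z_k-q_k)p_k)$. The centers create none with probability at most $\exp(-\sum_k q_kp_k)$, by independence and $1-s\le e^{-s}$. Thus

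$$\Pr(\text{no pair of }E\text{ is created})\le e^{-\lambda t(E)}. \tag{8}$$

Here and below, a vector evaluated at a set denotes the sum of its entries on that set.

### 4.2 The Transportation Cost of a Client

**Lemma 6** *Let $R$ be a random subset of a finite set $T$. Let $\pi\ge0$ satisfy*

$$\Pr(R\cap S\neq\emptyset)\ge\pi(S)\quad\text{for all }S\subseteq T. \tag{9}$$

*Then, for all nonnegative numbers $\Phi$ and $\psi_e$,*

$$\mathbf E\min\Bigl\{\Phi,\ \min_{e\in R}\psi_e\Bigr\}\le(1-\pi(T))\,\Phi+\sum_{e\in T}\pi_e\psi_e .$$

**Proof.** For $0\le s<\Phi$, the minimum exceeds $s$ exactly when $R$ misses $\{e:\psi_e\le s\}$. This has probability at most $1-\pi(T)+\pi(\{e:\psi_e>s\})$. Integrate over $s$. ∎

Fix a client with route set $T$, and write $r=r_i$. A route $e=(j,k)$ has a *minor hit* if a pair $(j,k')$ with $d(j,k')\le b_e$ is created. It has a *major hit* if a pair $(j',k)$ with $d(j',k)\le b_e$ is created.

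**Proposition 7** *Let $X\subset T$. Let $R$ consist of the routes with a minor hit, together with the routes outside $X$ with a major hit. Suppose that $\pi\ge0$ satisfies (9), that $\Pi:=\pi(T\setminus X)>0$, and that*

$$\pi_e\le1.298\,\Pi\,x_e\quad\text{for all }e\notin X. \tag{10}$$

*Then the expected transportation cost of the client is at most*

$$3r(1-\pi(T))+\sum_{e\in X}\pi_eh_e+2\sum_{e\notin X}\pi_eh_e. \tag{11}$$

**Proof.** Let $R'$ be the set of routes whose minor facility is opened in Step 4. Put $D=\min_{e\in R'}a_e$, with $D=\infty$ if $R'$ is empty. Let $\pi'_e=\pi_e/(2\Pi)$ outside $X$, and $\pi'_e=0$ on $X$. For every $S\subseteq T$,

$$\Pr(R'\cap S\ne\emptyset)\ge1-e^{-0.9x(S)}\ge\min\{\tfrac12,\ 0.649\,x(S)\}\ge\pi'(S).$$

The first inequality follows from (2), the second from concavity and $0.9/(2\ln2)>0.649$, and the third from (10). Lemma 6 now gives, for every $b\ge0$,

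$$2\,\mathbf E\min\{b,D\}\le b+\frac1\Pi\sum_{e\notin X}\pi_ea_e. \tag{12}$$

A minor hit on $e$ lets the client be served at cost at most $h_e$. By (5), a major hit lets it be served at cost at most $h_e+2\min\{b_e,D\}$. Since $D$ is independent of $R$, we may condition on $D$ and apply Lemma 6 with $\Phi=3r$, taking $\psi_e=h_e$ on $X$ and $\psi_e=h_e+2\min\{b_e,D\}$ elsewhere. Averaging over $D$ by (12), and using $a_e+b_e=h_e$, gives (11). ∎

Our basic weights are

$$w_e=(1+\varepsilon/2)\,x_e\ \text{ for near routes},\qquad w_e=(1-4\varepsilon)\,x_e\ \text{ for far routes}.$$

They sum to $1-\varepsilon$. Since $r\le3\sum_{e\text{ far}}x_eh_e$, they satisfy

$$3r\varepsilon+2\sum_{e\in T}w_eh_e\le(2+\varepsilon)\sum_{e\in T}x_eh_e. \tag{13}$$

### 4.3 Uniform Fixed Costs

**Proposition 8** *Let $\bar f=\max_j f_j$ and $\bar g=\max_k g_k$. For a metric instance with arbitrary fixed costs, every point of $\bar X_{\rm MC}$ satisfies*

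$$\mathrm{OPT}\le F+\bar gY+2C \tag{14}$$

*and, for every $\lambda\ge1.9$,*

$$\mathrm{OPT}\le0.9F+(\lambda+\tfrac32)\bar fZ+\lambda G+(2+e^{-\lambda})C. \tag{15}$$

**Proof.** For (14), agree to open each minor facility together with its nearest major facility. This gives an instance of UFL with fixed costs $f_j+\bar g$ and transportation costs $d(i,j)+\min_k d(j,k)$. It is metric, as one sees by moving each $j$ to the end of a pendant edge. Apply Proposition 3(a) to $(v,y)$.

For (15), run the procedure with $t_{jk}=z_k$ for one minor facility $j$ nearest to $k$, and $t_{jk}=0$ for the others. By (7), the expected fixed cost is as claimed.

Fix a client, and take $X=\emptyset$ and $\pi=w$. Every request at $k$ gives a major hit to all routes through $k$. Hence (3) and (8) yield

$$\Pr(R\cap S\ne\emptyset)\ge1-e^{-\lambda x(S)}.$$

On the other hand, $w(S)\le\omega(x(S))$, where $\omega$ is the piecewise linear function through $(0,0)$, $(\frac23,\frac{2+\varepsilon}3)$ and $(1,1-\varepsilon)$. These three points lie on or below the concave curve $1-e^{-\lambda s}$. For the middle point this is the inequality $3e^{-2\lambda/3}+e^{-\lambda}\le1$, whose left side is decreasing and is less than $0.995$ at $\lambda=1.9$. Thus (9) holds.

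Condition (10) holds because $(1+\varepsilon/2)/(1-\varepsilon)<1.27$. Proposition 7 and (13) complete the proof. ∎

**Proof of the upper bound in Theorem 1(a).** Take an optimal point of $\bar X_{\rm MC}$ and put $s=Y/Z$. For uniform fixed costs, $\bar gY=sG$ and $\bar fZ=F/s$. The coefficients of $(F,G,C)$ in (14) and (15) are then

$$(1,\ s,\ 2)\qquad\text{and}\qquad\Bigl(0.9+\frac{\lambda+1.5}{s},\ \lambda,\ 2+e^{-\lambda}\Bigr).$$

Take a convex combination of the two inequalities as in the table. Its last three columns are upper bounds on the resulting coefficients.

| Range of $s$ | Weight on (14) | $\lambda$ | $F$ | $G$ | $C$ |
|---|---|---|---|---|---|
| $s\le2$ | $1$ | – | 1 | 2 | 2 |
| $2\le s\le2.3$ | $1/2$ | 1.9 | 1.8 | 2.1 | 2.075 |
| $2.3\le s\le3$ | $1/5$ | 1.9 | 2.11 | 2.12 | 2.12 |
| $s\ge3$ | $0$ | $\gamma$ | 2.11 | $\gamma$ | $\gamma$ |

Since $\gamma>2.12$, we obtain $\mathrm{OPT}\le\gamma\,\mathrm{LP}$ in every case. ∎

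### 4.4 Arbitrary Fixed Costs

The minor facility nearest to $k$ may now be too expensive, so we take $t$ from Proposition 5. Some routes then lose their major hits. Those routes receive minor hits instead, which are charged only half as much in (11).

**Proof of the upper bound in Theorem 1(b).** Run the procedure with $\lambda=\gamma$ and with $t$ from Proposition 5 for $\mu=70$. By (7), the expected fixed cost is at most

$$\gamma G+(70\gamma+2.4)F\le\gamma G+151F.$$

Here $1+\varepsilon/2<1.0601$ and $1-4\varepsilon>0.5198$.

Fix a client. For $S\subseteq T$, let $S_1$ and $S_2$ be its minor-led and major-led routes. Choose $X\subseteq T_1$ of mass $\theta=\min\{x(T_1),1/70\}$. Obtain $\pi$ from $w$ in two steps:

- double the weights on $X$;
- multiply the weights of the far routes outside $X$ by a common factor, so that their sum decreases by $3w(X)$.

We have $w(X)<0.01515$, and the far routes outside $X$ have $w$-weight more than $0.1658$. The common factor therefore exceeds $0.72$, and $\pi_e\ge0.36x_e$ for every route. Moreover,

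$$\pi(T)=1-\varepsilon-2w(X)\le1-\varepsilon-\theta,\qquad \Pi=1-\varepsilon-4w(X)>0.819 .$$

Condition (10) follows, since $1.0601/0.819<1.298$.

To verify (9), fix $S$ and put $s=\max\{70x(S_1),x(S_2)\}$. Let $E$ consist of the pairs in the support of $t$ that contain the minor facility of a route in $S_1$ or the major facility of a route in $S_2$. By Proposition 5, creating any pair of $E$ puts a route of $S$ into $R$. By the same proposition, (2) and (3), we have $t(E)\ge s$. In view of (8), it suffices to show that $\pi(S)\le1-e^{-\gamma s}$. We use the concavity of the right side and the value $1-e^{-0.7\gamma}>0.773$.

*Case 1:* $s\le0.7$. Then

$$\pi(S)\le1.0601\,\bigl(x(S_2)+2x(S_1)\bigr)\le1.1s\le1-e^{-\gamma s}.$$

*Case 2:* $0.7<s<1$. Then $x(S_1)\le\theta$, so $x(T\setminus S)\ge1-s-\theta$. Hence

$$\pi(S)\le\pi(T)-0.36(1-s-\theta)\le1-\varepsilon-0.36(1-s).$$

The last expression is linear in $s$. It is less than $0.772$ at $s=0.7$, and equals $1-e^{-\gamma}$ at $s=1$.

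*Case 3:* $s\ge1$. Then $\pi(S)\le1-\varepsilon\le1-e^{-\gamma s}$.

Proposition 7 therefore applies. Far routes have length at least $r$, so (11) is at most

$$3r\bigl(\varepsilon+2w(X)\bigr)+2\sum_{e\in T}w_eh_e-2r\cdot3w(X)=3r\varepsilon+2\sum_{e\in T}w_eh_e .$$

By (13), the total expected transportation cost is at most $\gamma C$. ∎

**Proof of the upper bound in Theorem 1(c).** Put $\beta(\lambda)=1+2e^{-\lambda}$. Apply Proposition 3(b) to $(v,y)$ with distances $2d(i,j)$, and to $(u,z)$ with distances $d(i,k)$. Since $c_{ijk}\le2d(i,j)+d(i,k)$, the union of the two solutions gives

$$\mathrm{OPT}\le\lambda(F+G)+\beta(\lambda)(3C_1+C_2). \tag{16}$$

Next, regard each pair $(j,k)$ as a single facility with fixed cost $f_j+g_k$ and transportation costs $c_{ijk}$. This is again a metric instance of UFL. Take $t$ from Proposition 5 with $\mu=1$. If $(j,k)$ is minor-led, distribute $x_{ijk}$ over the pairs $(j,k')$ in the proportions $t_{jk'}/y_j$. Otherwise distribute it over the pairs $(j',k)$ in the proportions $t_{j'k}/z_k$.

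By (2) and (3), each client uses a pair $(j,k)$ to an extent at most $\min\{1,2t_{jk}\}$. Opening the pairs to this extent costs at most $2(F+G)$. By Proposition 5 and (5), the transportation cost is at most $C_1+3C_2$. Proposition 3(b) gives

$$\mathrm{OPT}\le2\lambda(F+G)+\beta(\lambda)(C_1+3C_2). \tag{17}$$

Add $0.54$ times (16) with $\lambda=2.2$ to $0.46$ times (17) with $\lambda=1.56$. The coefficients of $F+G$, $C_1$ and $C_2$ are then less than $2.624$, $2.633$ and $2.620$. ∎

## 5 Adding the Facets of the One-level Problem

**Proof of the upper bound in Theorem 2.** Let $(x,y,z)\in\bar X_{\rm MC}$ satisfy (4). Draw a 0-1 solution of UFL with mean $(v,y)$ and, independently, one with mean $(u,z)$. Open the facilities of both.

Take $t$ from Proposition 5 with $\mu=1$. Each minor facility $j$ of the first solution opens at most one major facility, choosing $k$ with probability $t_{jk}/y_j$. Each major facility $k$ of the second solution opens at most one minor facility, choosing $j$ with probability $t_{jk}/z_k$. The expected fixed cost is at most

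$$F+G+\sum_{j,k}t_{jk}(f_j+g_k)\le2(F+G).$$

Fix a client $i$. If the first solution assigns it to $j$, choose a route $e=(j,k)$ with probability $x_{ijk}/v_{ij}$. If the second assigns it to $k'$, choose $e'=(j',k')$ with probability $x_{ij'k'}/u_{ik'}$. Then $e$ and $e'$ are independent, and each has distribution $(x_{ijk})_{j,k}$. The minor facility of $e$ and the major facility of $e'$ are open. By Proposition 5 and (5), the client pays at most

$$H(e,e')=\begin{cases}h_e&\text{if $e$ is minor-led},\\ h_{e'}+a_e+b_{e'}&\text{if both routes are major-led},\\ h_{e'}+2a_e&\text{if $e$ is major-led and $e'$ is minor-led}.\end{cases}$$

The sum $H(e,e')+H(e',e)$ equals $h_e+h_{e'}$ if both routes are minor-led, and $2h_e+2h_{e'}$ if both are major-led. If only $e$ is minor-led, it equals $2h_e+2a_{e'}$, and the remaining case is symmetric. Thus it never exceeds $2h_e+2h_{e'}$. Since $e$ and $e'$ are exchangeable, $\mathbf E\,H(e,e')\le2\,\mathbf E\,h_e$. Summing over the clients gives $\mathrm{OPT}\le2(F+G+C)$. ∎

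**Proof of the lower bound in Theorem 2.** In the construction of Section 2, take $N=n=1$, $L=\ell(\ell+1)$ and $g=2\ell$. Then $m=L$, and Proposition 4 gives $\mathrm{OPT}\ge4m$.

Keep $x$ and $y$ as in Section 2, so that $(v,y)\in P_J$, and raise every $z_k$ to $2/\binom L\ell$. To see that $(u,z)\in P_K$, open a uniformly random ordered pair of disjoint $\ell$-sets $A_1,A_2$. Assign client $s$ to $A_1$ if $s\notin A_1$, and to $A_2$ otherwise. By symmetry, its major facility is uniform among the $\ell$-sets not containing $s$. The mean of this solution is therefore $(u,z)$.

The point has $C=2m$, $F=2\ell$ and $G=4\ell$. Hence

$$\frac{\mathrm{OPT}}{\mathrm{LP}^+}\ge\frac{2(\ell+1)}{\ell+4},$$

which tends to 2. The fixed costs are uniform. ∎

In both random UFL solutions of this example, every open facility serves a client. The point therefore also satisfies the constraints (12)–(13) and the inequalities (16) and (21) of Aardal et al. (1994), each of which involves only one level and is valid for such solutions. Their dicut collection inequalities are already implied by the relaxation of MC. Adding all these families to (4) thus leaves the gap at 2.

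## 6 Extensions

We have not determined the gap of LP for arbitrary fixed costs. By Theorem 1(b), a ratio bounded away from $\gamma$ from above is possible only if the minor fixed costs make up a non-negligible share of the LP-value. We expect the gap to be $\gamma$ in general. In our procedure, a minor facility is paid for separately in Steps 2, 3 and 4, and a proof along these lines would have to let one opening serve all three purposes.

For cutting plane methods, Theorem 2 shows that a metric guarantee below 2 requires inequalities that link the two levels.
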